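# An Elementary Convergence Proof for the Combined Homotopy Infeasible Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Yu and Xu proved that, for a nonconvex program with $C^3$ data, their combined homotopy leads from almost every interior starting point to a KKT point. They assume that the strict inequality constraints define a nonempty bounded set, that a normal cone condition holds, and that the active constraint gradients are positive-linearly independent at the accumulation points of the path. We give a short proof of this theorem that uses neither Sard's theorem nor the classification of one-dimensional manifolds. After the multipliers are eliminated, the paths from all starting points are trajectories of one vector field. A Jacobian identity shows that their mean lifetime is at most one, so almost all of them approach the boundary. A single passage to the limit then replaces the case analysis of the original proof.

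**Key words:** *nonconvex programming, homotopy method, infeasible interior point method, normal cone condition, global convergence*

**Mathematics Subject Classification:** *90C30, 65H20*

## 1 Introduction

Let $f:R^n\to R$, $h:R^n\to R^l$ and $g:R^n\to R^m$ be three times continuously differentiable. This paper concerns the possibly nonconvex program

$$
\begin{array}{ll}\min & f(x),\\ \text{s.t.} & h(x)=0,\\ & g(x)\le 0.\end{array}\tag{1.1}
$$

A homotopy method solves a system of equations by following a curve that begins at the solution of a trivial system. The global theory goes back to Kellogg, Li and Yorke [9], Smale [15], and Chow, Mallet-Paret and Yorke [1]. The parameterized Sard theorem of [1] remains the usual way to show that a suitable curve exists for almost every starting point; see [12] for a recent instance.

For nonconvex programs with inequality constraints, Feng, Lin and Yu [2, 3] introduced the combined homotopy and the normal cone condition. Lin, Li and Yu [10] admitted equality constraints, which the starting point then had to satisfy. Yang, Yu and Xu [16] removed that requirement in their combined homotopy infeasible interior point (CHIIP) method. Path theorems of the same kind have been proved for multiobjective programs [17] and for programs with many constraints [18].

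The only proof of the main theorem of [16] known to us is the original one. It obtains the path from two block Jacobians, the parameterized Sard theorem and the implicit function theorem. It then examines five ways in which the path might end. One of these has three subcases, the first of which is divided again.

Here both parts of that argument are replaced. The path is the solution of an ordinary differential equation, and the words "almost all" come from the fact that an integrable function is finite almost everywhere. The end of the path is determined by one limit of the homotopy equations, scaled so that it is valid for every limiting value of the homotopy parameter.

The ingredients have classical sources.

- Eliminating the multipliers is the familiar passage from a perturbed KKT system to a barrier–penalty function [4].
- Following a fibre of a retraction is Hirsch's idea [8], and our vector field is that of the basic differential equation of Garcia and Zangwill [6].
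- A volume-preserving flow cannot trap a set of incoming orbits of positive measure in a finite volume. This principle underlies Poincaré's recurrence theorem and Schwarzschild's capture theorem; see [5] for related arguments. Volume also replaces topology in Milnor's proof of Brouwer's theorem [11].
- Normalizing multipliers is the usual Fritz John device, and it appears in two subcases in [16].

Our contribution is to combine these into a proof that needs neither transversality nor a list of cases.

Section 2 contains the theorem and its complete proof. Section 3 records the regularity that is needed for tracing the path and gives an example concerning the hypotheses.

We keep the notation of [16]:
$$
\Omega_1=\{x\mid g(x)\le0\},\qquad \Omega_1^0=\{x\mid g(x)<0\},\qquad \partial\Omega_1=\Omega_1\setminus\Omega_1^0,
$$
and $I(x)=\{i\mid g_i(x)=0\}$. The columns of $\nabla g$ and $\nabla h$ are the constraint gradients, $Y=\mathrm{Diag}(y)$, and $e=(1,\dots,1)^T$. Jacobians are denoted by $D$, the Euclidean norm by $\|\cdot\|$, and Lebesgue measure by $\mathrm{vol}$.

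## 2 The Homotopy Path and Its Convergence

A point $x$ is a KKT point of (1.1) if, for some $(y,z)$,

$$
\begin{array}{l}\nabla f(x)+\nabla g(x)y+\nabla h(x)z=0,\\ h(x)=0,\\ Yg(x)=0,\quad y\ge0,\quad g(x)\le0.\end{array}\tag{2.1}
$$

**Definition 2.1** ([16])**.** *A point $x\in\Omega_1$ is PLI-regular if the equation*
$$
\sum_{i\in I(x)}\alpha_i\nabla g_i(x)+\nabla h(x)\beta=0
$$
*has no nonzero solution with $\alpha_i\ge0$ $(i\in I(x))$ and $\beta\in R^l$.*

We make the same two assumptions as [16].

**C1.** *The set $\Omega_1^0$ is bounded and not empty.*

**C2** (Normal cone condition)**.** *If $x\in\partial\Omega_1$ and $y_i\ge0$ for $i\in I(x)$, then $x+\sum_{i\in I(x)}y_i\nabla g_i(x)$ belongs to $\Omega_1$ only when it equals $x$.*

For $x^{(0)}\in\Omega_1^0$ and $w=(x,y,z)\in\hat\Omega=\Omega_1\times R^m_+\times R^l$, the homotopy of [16] is

$$
H(w,\mu)=\begin{pmatrix}(1-\mu)\big(\nabla f(x)+\nabla g(x)y+\nabla h(x)z\big)+\mu(x-x^{(0)})\\ Yg(x)+\mu e\\ h(x)-\mu z\end{pmatrix}.\tag{2.2}
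$$

Let $H^{-1}(0)$ be its zero set in $\hat\Omega\times(0,1]$. The only zero with $\mu=1$ is $(w^{(0)},1)$, where $w^{(0)}=(x^{(0)},y^{(0)},h(x^{(0)}))$ and $y_i^{(0)}=-1/g_i(x^{(0)})$.

We use two textbook facts.

**(F1)** ([7, Chapters II and V]) A $C^1$ vector field on an open set $W\subset R^N$ has a unique maximal trajectory through each point. Its flow is $C^1$ and has an open domain. A trajectory with finite forward lifetime eventually stays outside any given compact subset of $W$.

**(F2)** ([14, Theorem 7.26]) If $E\subset R^N$ is open and $p:E\to R^N$ is one-to-one and $C^1$, then $\mathrm{vol}\,p(E)=\int_E|\det Dp|$.

The following is Theorem 2.3 of [16], with its limit statements made explicit.

**Theorem 2.2.** *Let $f,g,h$ be of class $C^3$, and assume C1 and C2. For almost all $x^{(0)}\in\Omega_1^0$, the set $H^{-1}(0)$ contains a one-to-one $C^2$ curve with nonvanishing tangent,*
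$$
\Gamma_{x^{(0)}}:\quad \big(x(s),y(s),z(s),\mu(s)\big),\qquad 0\le s<T,
$$
*which starts at $(w^{(0)},1)$ and has the following properties.*

(i) *It approaches the boundary of $\hat\Omega\times(0,1]$, in the sense that*
$$
\min\{\mu(s),\ \mathrm{dist}(x(s),\partial\Omega_1)\}\to0\quad\text{as } s\to T.
$$

(ii) *If every accumulation point of $x(s)$ as $s\to T$ is PLI-regular, then $\mu(s)\to0$ and $\Gamma_{x^{(0)}}$ is bounded. In particular, it has a limit point on the hyperplane $\mu=0$.*

(iii) *For every limit point $(x^*,y^*,z^*,0)$ of $\Gamma_{x^{(0)}}$, the triple $(x^*,y^*,z^*)$ solves (2.1).*

*Proof.* **Step 1: Elimination of the multipliers.** For $\mu>0$ and $w\in\hat\Omega$, the last two blocks of $H=0$ say exactly that

$$
x\in\Omega_1^0,\qquad y_i=-\mu/g_i(x),\qquad z=h(x)/\mu.\tag{2.3}
$$

The first block, divided by $\mu$, then reads $\Phi(x,\mu)=x^{(0)}$, where

$$
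\Phi(x,\mu)=x+(1-\mu)\left(\frac{\nabla f(x)}{\mu}-\sum_{i=1}^m\frac{\nabla g_i(x)}{g_i(x)}+\frac{\nabla h(x)h(x)}{\mu^2}\right).
$$

The map $\Phi$ is $C^2$ on $W=\Omega_1^0\times(0,\infty)$, does not depend on $x^{(0)}$, and satisfies $\Phi(x,1)=x$.

**Step 2: Existence of the path.** Define a $C^1$ vector field $V$ on $W$ by

$$
\xi^TV=-\det\begin{pmatrix}D\Phi\\ \xi^T\end{pmatrix}\qquad\text{for all }\xi\in R^{n+1}.\tag{2.4}
$$

Taking for $\xi^T$ the rows of $D\Phi$ gives $D\Phi\,V=0$. Taking the last unit vector gives $V_{n+1}(x,1)=-1$.

For $a\in\Omega_1^0$, let $p(a,s)$, $0\le s<T(a)$, be the maximal forward trajectory of $V$ with $p(a,0)=(a,1)$. It is not constant, so by uniqueness $V\neq0$ along it. Its last coordinate $\mu$ has derivative $-1$ whenever $\mu=1$, so $\mu<1$ for all $s>0$. Since $D\Phi\,V=0$,

$$
\Phi(p(a,s))=a.\tag{2.5}
$$

The map $p$ is one-to-one. Indeed, if $p(a,s)=p(a',s')$ with $s\le s'$, then $a=a'$ by (2.5). Flowing backward for time $s$ gives $p(a,s'-s)=(a,1)$, so $s'=s$.

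On the open set $E=\{(a,s)\mid a\in\Omega_1^0,\ 0<s<T(a)\}$, the derivative of (2.5) and the equation $\partial p/\partial s=V$ give

$$
\begin{pmatrix}D\Phi\\ V^T\end{pmatrix}Dp=\begin{pmatrix}I&0\\ *&\|V\|^2\end{pmatrix}.
$$

By (2.4), the first factor has determinant $-\|V\|^2\ne0$. Hence $\det Dp=-1$, and (F2) and C1 yield

$$
\int_{\Omega_1^0}T(a)\,da=\mathrm{vol}\,E=\mathrm{vol}\,p(E)\le\mathrm{vol}\big(\Omega_1^0\times(0,1)\big)<\infty.\tag{2.6}
$$

Thus $T=T(x^{(0)})$ is finite for almost all $x^{(0)}$. Fix such a point, put $(x(s),\mu(s))=p(x^{(0)},s)$, and define $y(s)$ and $z(s)$ by (2.3). This is a one-to-one $C^2$ curve with nonvanishing tangent that starts at $(w^{(0)},1)$. It lies in $H^{-1}(0)$ by (2.5) and Step 1. For each $\varepsilon>0$, (F1) shows that $(x(s),\mu(s))$ eventually stays outside the compact set
$$
\{x\in\Omega_1^0\mid \mathrm{dist}(x,\partial\Omega_1)\ge\varepsilon\}\times[\varepsilon,1].
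$$
This proves (i).

**Step 3: The end of the path.** Assume the hypothesis of (ii). Take any sequence $s_k\to T$, write $(x^{(k)},y^{(k)},z^{(k)},\mu_k)$ for the corresponding points of the curve, and set

$$
\tau_k=\frac1{1+(1-\mu_k)\|(y^{(k)},z^{(k)})\|},\qquad(\alpha^{(k)},\beta^{(k)})=\tau_k(1-\mu_k)\,(y^{(k)},z^{(k)}).
$$

Along a subsequence, the bounded vectors $(x^{(k)},\mu_k,\tau_k,\alpha^{(k)},\beta^{(k)})$ converge to some $(x^*,\mu_*,\tau,\alpha,\beta)$ with $\alpha\ge0$ and $\tau+\|(\alpha,\beta)\|=1$. Multiply the first block of $H=0$ by $\tau_k$ and the other two by $\tau_k(1-\mu_k)$. In the limit,

$$
\tau\big[(1-\mu_*)\nabla f(x^*)+\mu_*(x^*-x^{(0)})\big]+\nabla g(x^*)\alpha+\nabla h(x^*)\beta=0,\tag{2.7}
$$
$$
\alpha_ig_i(x^*)=-\tau\mu_*(1-\mu_*),\qquad i=1,\dots,m,\tag{2.8}
$$
$$
\mu_*\beta=\tau(1-\mu_*)h(x^*).\tag{2.9}
$$

If $\tau=0$, then (2.7) and (2.8) contradict the PLI-regularity of $x^*$. So $\tau>0$.

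Suppose that $\mu_*>0$. By (i), $g_i(x^*)=0$ for some $i$, so (2.8) forces $\mu_*=1$. Then $\beta=0$ by (2.9), and $\alpha_i=0$ for $i\notin I(x^*)$ by (2.8). Equation (2.7) becomes
$$
x^{(0)}=x^*+\sum_{i\in I(x^*)}\frac{\alpha_i}{\tau}\nabla g_i(x^*).
$$
Now C2 gives $x^{(0)}=x^*\in\partial\Omega_1$, which is false.

Hence $\mu_*=0$, and $(y^{(k)},z^{(k)})\to(\alpha,\beta)/\tau$ along the subsequence. So every sequence $s_k\to T$ has a subsequence along which the curve converges to a finite point with $\mu=0$. This proves (ii).

Finally, (iii) holds because $H$ is continuous, $\hat\Omega$ is closed, and the equation $H(w,0)=0$ on $\hat\Omega$ is (2.1). □

**Remark.** a) In [16], PLI-regularity is required of the $x$-component of every accumulation point of the path. The multipliers of such a point are allowed to be infinite: this is how the hypothesis is applied in case (ii) of the proof there. That hypothesis implies the one in Theorem 2.2(ii), which concerns only the end of the path.

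b) By (2.6), the mean of $T(a)$ over $\Omega_1^0$ is at most $1$. The exceptional starting points all lie in the set where $T(a)=\infty$. Note that $T$ is a lifetime and not an arc length.

## 3 Regularity for Path Tracing and an Example

This section is not needed for the proof of Theorem 2.2.

The predictor–corrector algorithm of [16] needs $DH$ to have full row rank along the path. This also follows without Sard's theorem. At a point of $\Gamma_{x^{(0)}}$, the last two blocks of $DH\,(\delta x,\delta y,\delta z,\delta\mu)=0$ determine $(\delta y,\delta z)$ from $(\delta x,\delta\mu)$, because $g(x)<0$ and $\mu>0$. The first block then reduces to $\mu\,D\Phi\,(\delta x,\delta\mu)=0$. Since $V\ne0$, (2.4) shows that $D\Phi$ has rank $n$. The kernel of $DH$ is therefore one-dimensional, as required.

By the implicit function theorem, $\Gamma_{x^{(0)}}$ is then open in $H^{-1}(0)$. It is also closed there, by Theorem 2.2(i) and (2.3). So it is the whole connected component of $(w^{(0)},1)$, which is the path traced in [16].

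The following example shows why the hypothesis of Theorem 2.2(ii) must cover limits along which the multipliers diverge.

**Example 3.1.** Let $n=m=l=1$, $f=0$, $g(x)=x^2-1$ and $h(x)=x^2+1$. Conditions C1 and C2 hold, and
$$
\Phi(x,\mu)=x\left(1+\frac{2(1-\mu)}{1-x^2}+\frac{2(1-\mu)(1+x^2)}{\mu^2}\right).
$$
Let $x^{(0)}\neq0$. Every zero of $H$ in $\hat\Omega\times(0,1]$ has $0<|x|<1$, so its $x$-component is PLI-regular. There is no zero with $\mu=0$, because the problem is infeasible. Thus all finite accumulation points of the path have PLI-regular $x$-components, and yet the path leads to no KKT point.
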